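\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\He}{\mathrm{He}}
\title{Storage capacity of diluted neural networks\\ with noise-cancelling high order synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high order synapses of the Truncated model can cancel the crosstalk noise of the Hopfield network, and its capacity per connection has been reported to diverge. We find the rate of this divergence for the extremely diluted network with random unbiased patterns. Let all neurons have $C$ inputs and use the same combination of Truncated synapses of order at most $2M$, with $M\ge2$ fixed and arbitrary weights that do not depend on the patterns. As $C\to\infty$, parallel dynamics started at a stored pattern can keep the overlap near one up to
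\[
P_M=\frac{2M}{M-1}\left(\frac{(M-1)!^2}{2}\right)^{1/M}\frac{C^{2-1/M}}{\ln C}
\]
patterns. Beyond this threshold the overlap collapses within two steps for every choice of weights. The optimal weights come from a Chebyshev polynomial. We also show that the overlap recursion of Lemke, Arenzon and Tamarit fails when second and fourth order synapses are diluted independently, and holds when they share their inputs. In contrast, the fully connected fourth order network at its optimal weight, updated sequentially at zero temperature, stays near a stored pattern whenever $P=o(N^3)$.
\end{abstract}

\section{INTRODUCTION}

The capacity of a Hebbian network is limited by the crosstalk between its $P$ patterns. A Hopfield network of $N$ neurons stores about $0.138N$ patterns with few errors \cite{amit}, and $N/(2\ln N)$ if a typical pattern must be exactly stable \cite{mce}. Under extreme asymmetric dilution, with $C$ inputs per neuron, Derrida, Gardner and Zippelius (DGZ) solved the dynamics and obtained $2C/\pi$ \cite{dgz}. Hebbian synapses joining $p$ neurons raise the capacity to order $N^{p-1}$ \cite{newman,dense}, and their diluted versions have also been studied \cite{diluted}. In all these models a coupling is a sum of contributions from single patterns.

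The Truncated model \cite{rs,trs} works differently. Its high order couplings mix distinct patterns, and they can cancel the Hebbian noise. Arenzon and de Almeida \cite{trs} found that for each load there is a fourth order weight $\varepsilon$ at which this happens. For a diluted version with $P=\alpha C$, Lemke, Arenzon and Tamarit \cite{lat} gave the recursion
\begin{equation}\label{latmap}
m(t+1)=\E\tanh\beta\left[m(t)+\sqrt{\alpha}\,\bigl(1-\varepsilon m(t)^2\bigr)Z\right],
\end{equation}
where $Z$ is a standard Gaussian. At $\varepsilon=1$ and zero temperature, $m=1$ is a fixed point for every $\alpha$, and they concluded that the capacity diverges. The recursion is derived at fixed $\alpha$, so it cannot tell how many patterns are actually stored.

Here we answer this question for every fixed truncation order $2M\ge4$, optimizing over all wirings and all pattern-independent weights shared by the neurons. For parallel dynamics started at a pattern there is a sharp threshold $P_M$, given in the abstract. Its first values are
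\[
P_2=2\sqrt2\,\frac{C^{3/2}}{\ln C},\qquad P_3=3\cdot2^{1/3}\,\frac{C^{5/3}}{\ln C}.
\]
The exponent has a simple origin. The crosstalk has size $\sqrt{P/C}$, and the factor that cancels it fluctuates from neuron to neuron by $\sqrt P/C$. Each added order gains one power of this fluctuation. The remaining noise, $\sqrt{P/C}\,(\sqrt P/C)^{M-1}$, is of order one at $P=C^{2-1/M}$. The logarithm appears because errors spoil the cancellation at the next step.

To show that no rule does better, we average the local field over a two-parameter family of tilted distributions and use the extremal property of Chebyshev polynomials. This follows the symmetrization method for Boolean polynomials \cite{poly}, combined with Cram\'er's change of measure and the inequalities of \cite{bonami,moo,cw}.

Section \ref{s2} recalls the model and treats the fully connected network, where the obstruction is absent. Section \ref{s3} defines the diluted network and examines the validity of (\ref{latmap}). Section \ref{s4} contains the capacity theorem, and section \ref{s5} the conclusions.

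\section{THE TRUNCATED MODEL}\label{s2}

The neurons are spins $S_i=\pm1$. The bits $\xi_i^\mu=\pm1$ of the patterns are independent and unbiased, and $m_\mu=N^{-1}\sum_i\xi_i^\mu S_i$. The Hamiltonian of order $2M$ is
\begin{equation}\label{ham}
{\cal H}=\frac N2\sum_{\ell=1}^M(-1)^\ell\varepsilon_{2\ell}\sum_{\mu_1<\dots<\mu_\ell}m_{\mu_1}^2\cdots m_{\mu_\ell}^2 .
\end{equation}
In this section we take $M=2$, $\varepsilon_2=1$ and the optimal weight $\varepsilon_4=1/(1+\alpha)$ of \cite{trs}, where $\alpha=P/N$. Completing the square shows that ${\cal H}$ is an increasing affine function of
\[
F=\Delta^2-R,\qquad \Delta=\sum_\mu m_\mu^2-1-\alpha,\qquad R=\sum_\mu m_\mu^4 .
\]
The analysis of \cite{trs} suggests that only the Hebbian term $R$, whose capacity is of order $N^3$, acts at this weight. But $\Delta$ does not vanish at a pattern. It has mean $-1/N$ and variance about $2P/N^2$, so it is large when $P\gg N^2$. The next result shows that the dynamics removes it.

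\begin{theorem}\label{full}
Start at $S=\xi^1$, visit the sites cyclically, and flip a spin exactly when this lowers ${\cal H}$. If $P=o(N^3)$, then $\inf_t m_1(t)\to1$ in probability as $N\to\infty$.
\end{theorem}

\begin{proof}
By a gauge transformation take $\xi^1=\one$. Fix a small $\delta>0$ and let $K=\lfloor N^{3/5}\rfloor$. All assertions below hold with probability tending to one. By Hoeffding's inequality, $|m_\mu(\xi^1)|\le K/N$ for all $\mu\ge2$.

We first construct an energy barrier, in the manner of \cite{newman}. If $m_1(S)\ge1-\delta$, then $|m_\mu(S)|\le2\delta$ for all $\mu\ge2$. For fixed $S$, let $Z_\mu=m_\mu^4\,1\{|m_\mu|\le2\delta\}$ and $\tau=N/(32\delta^2)$. Since $\tau Z_\mu\le Nm_\mu^2/8$,
\[
\ln\E e^{\pm\tau(Z_\mu-\E Z_\mu)}\le\tfrac12\tau^2\,\E\bigl[m_\mu^8e^{Nm_\mu^2/8}\bigr]=O(N^{-2}).
\]
So $\sum_{\mu\ge2}Z_\mu$ differs from its mean $\bar R$ by more than $32\delta^2$ with probability at most $e^{-N+o(N)}$. A union bound over $S$ gives
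\[
|F-\Delta^2+m_1^4+\bar R|\le32\delta^2\qquad\text{whenever } m_1\ge1-\delta .
\]
Suppose that $|\Delta|\le\delta$ at some time $t\le K$. At that time $F+\bar R\le-1+33\delta^2+o(1)$. Every state with $1-\delta\le m_1\le1-\delta/2$ has $F+\bar R\ge-(1-\delta/2)^4-32\delta^2$, which is larger when $\delta$ is small. Hence $m_1>1-\delta/2$ forever.

It remains to find such a time. For $P\le N^{3/2}$ we can take $t=0$, so assume $P>N^{3/2}$. At step $i\le K$, a flip would change $\Delta$ to $\Delta'=\Delta-4y_i/N$ and $R$ to $R-8z_i/N$, where
\[
y_i=\sum_\mu\xi_i^\mu\hat m_\mu,\qquad z_i=\sum_\mu\xi_i^\mu\bigl(\hat m_\mu^3+\hat m_\mu/N^2\bigr),
\]
and $\hat m_\mu$ is the current overlap with site $i$ omitted. We have $|\hat m_\mu|\le4K/N$ for $\mu\ge2$. Apply Hoeffding's inequality to the bits $\xi_i^\mu$, with a union bound over $i$ and over the $2^K$ states of the first $K$ spins. This gives
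\[
\max_{i\le K}|z_i|\le2+O\bigl(\sqrt{PK}\,(K/N)^3\bigr)=o(\sqrt\alpha).
\]

Next let $\hat y_i=N^{-1}\sum_{\mu\ge2}\xi_i^\mu\sum_{j>K}\xi_j^\mu$. Let $G$ be the strictly lower triangular $K\times K$ matrix with entries $\sum_{\mu\ge2}\xi_i^\mu\xi_j^\mu$. Then
\[
y_i=\hat y_i+N^{-1}(G\sigma+G^T\one)_i+O(1),
\]
where $\sigma$ lists the first $K$ spins after $K$ steps. In $\E\,\mathrm{tr}(GG^T)^2$, a term with four distinct indices contributes at most $P$, and each of the other $O(K^3)$ terms contributes $O(P^2)$. Thus the operator norm of $G$ is $O(\sqrt P\,K^{3/4})$ in probability, and $\sum_{i\le K}|y_i-\hat y_i|=o(K\sqrt\alpha)$.

Given the bits at the sites $j>K$, the variables $\hat y_i/\sqrt\alpha$ are independent and asymptotically standard Gaussian. So, for an absolute constant $c>0$, at least $cK$ of the pairs of steps $(2i-1,2i)$ have both $y_{2i-1}$ and $-y_{2i}$ in $[\sqrt\alpha,2\sqrt\alpha]$.

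Suppose $|\Delta|>\delta$ up to time $K$. The flip is made if and only if $\Delta'^2-\Delta^2+8z_i/N<0$. In either case the new value of $|\Delta|$ is at most
\[
\min\{|\Delta|,|\Delta'|\}+8|z_i|/(N\delta).
\]
Within each of our $cK$ pairs the sign of $\Delta$ cannot change, because $\sqrt\alpha/N\to0$. One of the two steps therefore has $|\Delta'|\le|\Delta|-4\sqrt\alpha/N$. In total $|\Delta|$ decreases by at least $(4c-o(1))N^{1/10}\sqrt P/N$. This exceeds its initial value, a contradiction.
\end{proof}

The proof uses the fact that all neurons see the same $\Delta$, so that a few flips tune the cancellation for all of them. After dilution, each neuron sees its own $\Delta$.

\section{THE DILUTED NETWORK}\label{s3}

Each neuron independently chooses a uniformly random ordered list of $C$ distinct other neurons as inputs. Label the neuron by $0$ and its inputs by $1,\dots,C$. Let ${\cal E}$ be the set of the $D=\binom C2$ unordered pairs of inputs. For $e=\{a,b\}$ write $S_e=S_aS_b$, and similarly for other spin variables. From now on
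\[
d=M-1,\qquad n=P-1,\qquad L=\ln C .
\]

A \emph{synapse} of order $2k+2$ consists of an input $j$ and a tuple $\ee=(e_1,\dots,e_k)\in{\cal E}^k$. The coupling prescribed for it by (\ref{ham}) is
\[
J(j,\ee)=\sum_{\mu_0,\dots,\mu_k\ \mathrm{distinct}}\xi_0^{\mu_0}\xi_j^{\mu_0}\,\xi_{e_1}^{\mu_1}\cdots\xi_{e_k}^{\mu_k}.
\]
A \emph{rule} of order $2M$ is a nonzero family $w=(w_0,\dots,w_d)$ of real weights $w_k(j,\ee)$, symmetric in $e_1,\dots,e_k$. It is the same for all neurons, and may depend on $C$ and $P$ but not on the patterns. It defines the local field
\[
h=\sum_{k=0}^d\sum_{j,\ee}w_k(j,\ee)\,J(j,\ee)\,S_jS_{e_1}\cdots S_{e_k}.
\]
Weights may vanish, so every wiring of the $C$ inputs is allowed. Pairs may overlap, repeat or contain $j$. A degenerate pair $\{a,a\}$ would only give a multiple of a lower order term.

Updating is parallel, and the new spin has mean $\phi(h)=\tanh\beta_oh$. At zero temperature $\phi$ is the sign function, with $\phi(0)=0$. Initially the variables $\xi_i^1S_i$ are independent with mean $m(0)$, and independent of the patterns and the inputs. We send $N\to\infty$ first and $C\to\infty$ afterwards.

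Put $s_j=\xi_j^1S_j$. For $\mu\ge2$ put $\eta_j^\mu=\xi_j^\mu S_j$ and $\eta_0^\mu=\xi_0^\mu\xi_0^1$. With sums over distinct indices $\mu_i\ge2$, define
\[
A(\ee)=\sum\eta_{e_1}^{\mu_1}\cdots\eta_{e_k}^{\mu_k},\qquad
B(j,\ee)=\sum\eta_0^{\mu_0}\eta_j^{\mu_0}\,\eta_{e_1}^{\mu_1}\cdots\eta_{e_k}^{\mu_k},
\]
where $A=1$ for $k=0$. Separating the terms that contain the first pattern gives $\xi_0^1h=U+V$, with
\begin{equation}\label{UV}
U=\sum_{k,j,\ee}w_k(j,\ee)\,s_jA(\ee),\qquad V=\sum_{k,j,\ee}r_k^s(j,\ee)\,B(j,\ee).
\end{equation}
Here $w_M=0$ and
\begin{equation}\label{r}
r_k^s=w_k+(k+1)\,\partial_sw_{k+1},\qquad(\partial_sw_{k+1})(j,\ee)=\sum_{e\in{\cal E}}s_e\,w_{k+1}(j,\ee,e).
\end{equation}
The noise is cancelled when the two terms of $r_k^s$ compensate each other.

The DGZ argument applies. As $N\to\infty$, the ancestors of a neuron over any fixed number of steps form a tree, so its inputs are independent of each other and of $\xi_0$. Reversing a pattern $\mu\ge2$ on the subtree of an input changes no coupling inside that subtree. Hence the $\eta$'s are independent unbiased signs, independent of $s$. The overlap $m(t)=\lim_N\E[\xi_i^1S_i(t)]$ therefore obeys
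\begin{equation}\label{f}
m(t+1)=f(m(t)),\qquad f(m)=\E\,\phi(U+V),
\end{equation}
where the $s_j$ are independent signs of mean $m$.

In \cite{lat} the fourth order synapses are kept independently of the second order ones. As $N\to\infty$, a neuron then has a Poisson number, of mean $C$, of second order synapses with weight $1$. It also has a Poisson number, of mean $3C$, of fourth order synapses with weight $-\varepsilon/3$. No two of these synapses share an input. We call this \emph{independent} dilution. We call \emph{nested} dilution the rule $w_0\equiv1$, $w_1\equiv-2\varepsilon/C^2$.

\begin{theorem}\label{two}
Let $C\to\infty$.
\begin{itemize}
\item[(a)] For independent dilution, uniformly in $P$, $\varepsilon$, $m(0)$ and the temperature,
\[
m(1)=\E\,\phi\Bigl(C\,m(0)+\sqrt{CP\,[1+\varepsilon^2(P-1)/3]}\;Z\Bigr)+o(1).
\]
In particular $m(1)\to0$ if $\varepsilon\ne0$ is fixed and $P/\sqrt C\to\infty$.
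\item[(b)] For nested dilution with $P/C\to\alpha>0$ and with $\varepsilon$ and $\beta=C\beta_o$ fixed, $f$ converges pointwise to the map (\ref{latmap}).
\end{itemize}
\end{theorem}

\begin{proof}
(a) A second order synapse contributes $s_j+B(j)$ to $\xi_0^1h$, with mean $m(0)$ and second moment $P$. A fourth order synapse contributes $-\varepsilon/3$ times $s_jA(e)+B(j,e)+s_eB(j)$. The latter has mean zero and second moment $P(P-1)$. The contributions are independent, since $\eta_0^\mu$ can be absorbed into $\eta_j^\mu$. By Bonami's inequality \cite{bonami}, their fourth moments are bounded by a constant times the squares of their second moments. The compound Poisson sum is therefore asymptotically Gaussian in Kolmogorov distance, with the stated mean and variance. This suffices because $\phi$ is monotone and bounded.

(b) We have $r_0^s=1-2\varepsilon C^{-2}\sum_es_e\to1-\varepsilon m^2$ and $C^{-1}\sum_js_j\to m$ in probability. Also $C^{-1}\sum_jB(j)$ converges in law to $\sqrt\alpha\,Z$. By orthogonality, the terms with $k=1$ in (\ref{UV}) have standard deviation $O(\sqrt C)$. Hence $(U+V)/C$ converges in law to $m+\sqrt\alpha\,(1-\varepsilon m^2)Z$.
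\end{proof}

Thus (\ref{latmap}) does not describe the independently diluted network, where the two noises add and cannot cancel. It is exact for the nested one. Its zero temperature limit is $\mathrm{erf}\,[m/(\sqrt{2\alpha}\,|1-\varepsilon m^2|)]$; the modulus is missing from the corresponding formula in \cite{lat}.

\section{RESULTS}\label{s4}

Fix $M\ge2$ and put
\[
a_M=\left(\frac{d!^2}{2}\right)^{1/M},\qquad P_M=\frac{2M}{d}\,a_M\,\frac{C^{2-1/M}}{\ln C}.
\]
All limits are taken as $C\to\infty$. Rules and temperatures may vary with $C$.

\begin{theorem}\label{main}
Consider rules of order $2M$, and fix $\delta>0$.
\begin{itemize}
\item[(a)] If $P\le(1-\delta)P_M$, there is a rule, with each $w_k$ constant, for which $m(0)=1$ implies $\inf_tm(t)\to1$ at zero temperature.
\item[(b)] If $P\ge(1+\delta)P_M$, then for every rule and temperature, $m(0)=1$ implies $\min\{|m(1)|,|m(2)|\}\to0$.
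\item[(c)] If $P\sim aC^{2-1/M}/\ln C$ with $a>0$ fixed, the infimum over all rules of the zero temperature error probability $(1-f(1))/2$ is $C^{-a_M/a+o(1)}$.
\item[(d)] If $P/C^{2-1/M}\to\infty$, then $\sup_m|f(m)|\to0$ for every rule and temperature.
\end{itemize}
\end{theorem}

The next theorem gives the price of storing more patterns than order $2M-2$ allows. For $M=2$ its hypothesis on $P$ is just $P/C\to\infty$.

\begin{theorem}\label{price}
Suppose that $P/C^{2-1/(M-1)}\to\infty$, and that a rule of order $2M$ has $|f(1)|$ bounded away from zero.
\begin{itemize}
\item[(a)] If $m=m(C)$ satisfies $(1-m^2)\sqrt{P/C}\to\infty$, then $f(m)\to0$.
\item[(b)] For some constant $c>0$, the rule gives nonzero weight to at least $cP^M$ synapses of order $2M$.
\end{itemize}
\end{theorem}

We prove the limitations first and construct the optimal rule last. The symbol $\lesssim$ hides constants independent of $C$. The norm of an array is the Euclidean one, and $(n)_k=n(n-1)\cdots(n-k+1)$.

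\paragraph{Signal and noise.}
Let $b(s)=\sum_jw_0(j)s_j=\E[U\mid s]$ and $v(s)^2=\E[V^2\mid s]$. Distinct products of the $\eta$'s are orthogonal, so
\begin{equation}\label{v}
v(s)^2=\sum_{k=0}^dk!\,(n)_{k+1}\|r_k^s\|^2 .
\end{equation}
Define
\[
\lambda_i=\frac{C^{i+1/2}}{n^{(i+1)/2}}=\left(\frac{C^{2-1/(i+1)}}{n}\right)^{(i+1)/2},\qquad\Lambda=\lambda_0+\dots+\lambda_{d-1}.
\]
The hypothesis on $P$ in Theorem \ref{price} says that $\Lambda\to0$. If $n\gtrsim C^{2-1/M}/L$, then $\Lambda$ is smaller than a negative power of $C$.

Solving (\ref{r}) downwards from $k=d$ gives
\[
w_k=\sum_{i=0}^{d-k}(-1)^i\,\frac{(k+i)!}{k!}\,\partial_s^{\,i}r_{k+i}^s .
\]
In particular $v(s)>0$ when $n\ge M$. The operator $\partial_s$ has norm at most $\sqrt D\le C$, so (\ref{v}) yields
\begin{equation}\label{wk}
\sqrt C\,n^{k/2}\|w_k\|\lesssim v(s)\,(\lambda_0+\dots+\lambda_{d-k}).
\end{equation}
By orthogonality and the Cauchy--Schwarz inequality,
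\begin{equation}\label{varU}
\mathrm{Var}(U\mid s)\lesssim\sum_{k\ge1}Cn^k\|w_k\|^2\lesssim\Lambda^2v(s)^2 .
\end{equation}

We shall use two known facts. Let $\chi^\mu$ be independent random vectors such that every affine function $g$ of a single $\chi^\mu$ satisfies $\|g\|_4\le6\|g\|_2$. Let $W$ be a polynomial of degree at most $M$ in which each monomial contains at most one factor from each $\chi^\mu$. There is a constant $K_M$ for which the following hold.
\begin{itemize}
\item[(F1)] $\|W\|_4\le K_M\|W\|_2$ (hypercontractivity, \cite[section 3]{moo}).
\item[(F2)] Suppose that $W$ has variance one and that all its influences $\E\,\mathrm{Var}(W\mid\chi^\nu,\nu\ne\mu)$ are at most $\tau$. Then for fixed $u>0$, $\Pb(|W|\le u)\le K_Mu^{1/M}+o(1)$ as $\tau\to0$. This is the invariance principle of \cite{moo} combined with the Carbery--Wright inequality \cite{cw}.
\end{itemize}
If $\E W=0$, then (F1) and H\"older's inequality give $\E|W|\ge\|W\|_2/K_M^2$. Also $\E|W|\le2\|W\|_2\,\Pb(W<0)^{1/2}$. Applying this to $\pm(W-\E W)$ shows that in general
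\begin{equation}\label{pz}
\Pb(W\le\E W)\ge\frac1{4K_M^4},\qquad\Pb(W\ge\E W)\ge\frac1{4K_M^4}.
\end{equation}
For us, $\chi^\mu$ lists the products $\eta_e^\mu$ and $\eta_0^\mu\eta_j^\mu$. Bonami's inequality gives $\|g\|_4\le3\|g\|_2$. The bound with constant $6$ then holds for any law of $\eta^\mu$ whose density with respect to the uniform law lies in $[1/2,2]$.

\begin{lemma}\label{lost}
Suppose that $\Lambda\to0$, and that $b(s)/v(s)\to0$ in probability when the $s_j$ have mean $m=m(C)$. Then $f(m)\to0$.
\end{lemma}

\begin{proof}
By (\ref{varU}), $U/v(s)\to0$ in probability. Given $s$, the influences of $V/v(s)$ are equal by symmetry and their sum is at most $M$. So each is at most $M/n$, and (F2) gives $U/V\to0$ in probability. Reversing all the $\eta_0^\mu$ fixes $U$ and reverses $V$. Hence $f(m)=\frac12\E[\phi(V+U)-\phi(V-U)]$. Since $|x\phi'(x)|\le1$ for $x\ne0$, the bracket has modulus at most $4|U/V|$ when $|U|<|V|/2$. It is always bounded by $2$.
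\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(d)]
All the $\lambda_i$ tend to zero. By (\ref{wk}), $|b(s)|\le\sqrt C\|w_0\|=o(v(s))$ uniformly in $s$. Lemma \ref{lost} applies to every sequence $m(C)$.
\end{proof}

\paragraph{The price of cancellation.}
Write $b$, $v$ and $r_k$ for the values at $s=\one$. Let $\bar w_k$ and $\bar r_k$ be the sums of all entries of $w_k$ and $r_k$. From (\ref{r}), $b=\sum_k(-1)^kk!\,\bar r_k$. From (\ref{v}), $|\bar r_k|\le\sqrt{CD^k}\|r_k\|\lesssim\lambda_kv$. If $\Lambda\to0$ and $|f(1)|$ is bounded away from zero, Lemma \ref{lost} forces $v\lesssim|b|$. Under these two assumptions we therefore have
\begin{equation}\label{top}
v\lesssim|b|,\qquad|b|=(1+o(1))\,d!\,|\bar r_d| .
\end{equation}
Thus the signal is determined by the uncancelled noise of the highest order.

\begin{proof}[Proof of Theorem \ref{price}]
(b) Suppose $w_d=r_d$ has $K$ nonzero entries. By (\ref{top}) and (\ref{v}), $v\lesssim|\bar r_d|\le\sqrt K\|r_d\|\lesssim\sqrt K\,n^{-M/2}v$.

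(a) The hypothesis says that $\lambda_0=\sqrt{C/n}=o(1-m^2)$. Since $v\lesssim|b|\le\sqrt C\|w_0\|$, equations (\ref{v}) and (\ref{wk}) give
\[
\|r_0\|\lesssim\lambda_0\|w_0\|,\qquad\sqrt C\|w_1\|\lesssim\lambda_0\|w_0\| .
\]
Now let the $s_j$ have mean $m$. Then
\[
\E\,r_0^s=(1-m^2)\,w_0+m^2r_0 .
\]
Each $s_e$ has variance $1-m^4$ and is correlated with at most $2C$ of the variables $s_{e'}$. Hence
\[
\E\|r_0^s-\E r_0^s\|^2\le2C(1-m^4)\|w_1\|^2=o\bigl((1-m^2)^2\|w_0\|^2\bigr).
\]
So $\|r_0^s\|\ge\frac12(1-m^2)\|w_0\|$ with probability tending to one. On this event,
\[
\frac{|b(s)|}{v(s)}\le\frac{\sqrt C\|w_0\|}{\sqrt n\,\|r_0^s\|}\le\frac{2\lambda_0}{1-m^2}\to0,
\]
and Lemma \ref{lost} applies.
\end{proof}

\paragraph{Errors that no rule can avoid.}
Let $q$ be a polynomial of degree at most $d$, and let $q_d$ be its coefficient of $x^d$. Chebyshev's extremal property states that
\begin{equation}\label{cheb}
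\max_{x^2+y^2=\rho^2}|y\,q(x)|\ge2^{-d}\rho^M|q_d| .
\end{equation}
Indeed, $\rho\sin\vartheta\,q(\rho\cos\vartheta)$ equals $2^{-d}\rho^Mq_d\sin M\vartheta$ plus lower frequencies. The alternating average over the $2M$ extrema of $\sin M\vartheta$ annihilates those frequencies. Equality holds for the monic polynomial $p_\rho$ defined by
\[
\rho\sin\vartheta\;p_\rho(\rho\cos\vartheta)=2^{-d}\rho^M\sin M\vartheta,
\]
which is a rescaled Chebyshev polynomial of the second kind. The constant $a_M$ arises through the identity
\begin{equation}\label{const}
\frac{2^{d/2}}{d!}\left(\frac aL\right)^{M/2}2^{-d}\rho^M=\left(\frac{a\theta}{a_M}\right)^{M/2}\qquad\text{for }\rho^2=2\theta L .
\end{equation}

\begin{lemma}\label{lower}
Fix $a>0$ and $\theta>a_M/a$. Suppose that $n\ge aC^{2-1/M}/L$ and that $|f(1)|$ is bounded away from zero. Then $1-|f(1)|\ge C^{-\theta}$ for large $C$.
\end{lemma}

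\begin{proof}
Take $s=\one$. Choose $\theta'>a_M/a$ and $\gamma>0$ with $(1+2\gamma)\theta'<\theta$, and put $\rho^2=2\theta'L$. For a single pattern, consider
\[
\zeta_1=D^{-1/2}\sum_e\eta_e,\qquad\zeta_2=C^{-1/2}\eta_0\sum_j\eta_j .
\]
Both have mean zero, variance one and bounded fourth moment. Let $\tilde\zeta_i=\zeta_i\,1\{|\zeta_i|\le\Gamma\}$ and $\psi_i=(\tilde\zeta_i-\E\tilde\zeta_i)/\E\tilde\zeta_i^2$. For a large constant $\Gamma$, the $\psi_i$ are uniformly bounded and centred, with $\E\psi_i\zeta_i=1$ and $\E\psi_i^2\le1+\gamma$. Under $\eta_0\mapsto-\eta_0$, the variables with index $1$ are even and those with index $2$ are odd. So all their cross moments vanish.

For $x^2+y^2=\rho^2$, let $\Q$ be the law under which the $\eta^\mu$ are independent with density
\[
1+g,\qquad g=(x\psi_1+y\psi_2)/\sqrt n .
\]
Here $g\to0$ uniformly. The density is invariant under permutations of the inputs, so
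\[
\E_\Q\,\eta_e=\frac{x}{\sqrt{nD}},\qquad\E_\Q\,\eta_0\eta_j=\frac{y}{\sqrt{nC}} .
\]
The pattern indices in $A$ and $B$ are distinct, so their expectations factorize. Using $|\bar w_k|\le\sqrt{CD^k}\|w_k\|$, (\ref{wk}) and (\ref{top}), we get
\[
\E_\Q U=b+\sum_{k\ge1}(n)_k\,\bar w_k\Bigl(\frac x{\sqrt{nD}}\Bigr)^k=b+O(L^{d/2}\Lambda v)=(1+o(1))\,b .
\]
Similarly,
\[
\E_\Q V=\frac y{\sqrt{nC}}\sum_{k=0}^d(n)_{k+1}\,\bar r_k\Bigl(\frac x{\sqrt{nD}}\Bigr)^k=y\,q(x).
\]
By (\ref{top}), the leading coefficient of $q$ satisfies
\[
|q_d|=(1+o(1))\,|b|\,\frac{2^{d/2}}{d!}\Bigl(\frac n{C^{2-1/M}}\Bigr)^{M/2}.
\]
By (\ref{cheb}) and (\ref{const}), some point of the circle has $|\E_\Q V|\ge(1+o(1))(a\theta'/a_M)^{M/2}|b|$. This exceeds $|\E_\Q U|$ for large $C$. Choosing the sign of $y$, we obtain $\E_\Q(U+V)<0$. Then (\ref{pz}) gives $\Q(U+V<0)\ge1/(4K_M^4)$.

Under $\Q$, the logarithm of $d\Q/d\Pb$ is a sum of $n$ independent terms. Its variance is $O(L)$, and its mean is
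\[
n\,\E[(1+g)\ln(1+g)]\le(1+\gamma+o(1))\,\theta'L .
\]
So it is at most $(1+2\gamma)\theta'L$ with $\Q$-probability tending to one. It follows that $\Pb(U+V<0)\gtrsim C^{-(1+2\gamma)\theta'}$. The opposite sign of $y$ gives the same bound for $\Pb(U+V>0)$. Finally, $1-f(1)\ge\Pb(U+V<0)$ and $1+f(1)\ge\Pb(U+V>0)$ at every temperature.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $a=(1+\delta/2)(2M/d)\,a_M$ and choose $\theta$ with $a_M/a<\theta<d/(2M)$. Consider any subsequence along which $|m(1)|=|f(1)|$ is bounded away from zero. Lemma \ref{lower} gives $1-m(1)^2\ge C^{-\theta}$, whereas $\sqrt{P/C}\gtrsim C^{d/(2M)}L^{-1/2}$. By Theorem \ref{price}(a), $m(2)\to0$ along this subsequence.
\end{proof}

\paragraph{The optimal rule.}
Take constant weights $w_k=\omega_k\,(2/C^2)^k/(k!\,C)$, and set $\omega_M=0$. This is the field obtained from (\ref{ham}), for suitable $\varepsilon_{2\ell}$, when the overlaps are measured on the $C$ inputs. Put $\bar s=C^{-1}\sum_js_j$, and for $\mu\ge2$ put
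\[
u_\mu=C^{-1/2}\eta_0^\mu\sum_j\eta_j^\mu,\qquad t_\mu=\frac2{C^2}\sum_e\eta_e^\mu=\frac{u_\mu^2-1}C .
\]
Writing $\Sym_k$ for the elementary symmetric polynomial, let
\[
E_k=\Sym_k(t_\nu:\nu\ge2),\qquad F_k=C^{-1/2}\sum_{\mu\ge2}u_\mu\,\Sym_k(t_\nu:\nu\ge2,\ \nu\ne\mu).
\]
Then (\ref{UV}) becomes
\begin{equation}\label{sym}
U=\bar s\sum_k\omega_kE_k,\qquad V=\sum_k\bigl[\omega_k+(\bar s^2-1/C)\,\omega_{k+1}\bigr]F_k .
\end{equation}

\begin{lemma}\label{upper}
Fix $a>0$, $0<\theta<a_M/a$ and $\theta_0>d/(2M)$. If $C/L^2\le n\le aC^{2-1/M}/L$, there are $\omega_0,\dots,\omega_d$ such that
\[
\Pb(U+V\le0\mid s)\le C^{-\theta+o(1)}
\]
uniformly over all $s$ with $\bar s\ge1-4C^{-\theta_0}$.
\end{lemma}

\begin{proof}
Let $\sigma^2=2n(1-1/C)/C^2$, so that $\sigma\lesssim C^{-1/(2M)}$. Put $\tau_\mu=t_\mu/\sigma$, $X=\sum_\mu\tau_\mu$ and $Y=n^{-1/2}\sum_\mu u_\mu$. The variables $X$ and $Y$ are centred and uncorrelated, with variance one.

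The $u_\mu$ are subgaussian. Truncate them at $L$ and apply Hoeffding's inequality to the sums of their powers. Outside an event whose probability is smaller than every power of $1/C$, we find that $|X|,|Y|\le L^{O(1)}$ and that each of
\[
\sum_\mu\tau_\mu^2-1,\qquad\sum_\mu\tau_\mu^i\quad(3\le i\le M),\qquad n^{-1/2}\sum_\mu u_\mu\tau_\mu^i\quad(1\le i\le M)
\]
is $O(n^{-1/2}L^{O(1)})$. For the last sum with $i=1$, note that $u_\mu\tau_\mu$ has mean zero by symmetry. We work outside this event.

Let $\He_k$ be the monic Hermite polynomials, with generating function $e^{zx-z^2/2}$. We have the formal identities
\begin{align*}
\sum_kz^k\,\Sym_k(\tau)&=\exp\Bigl(-\sum_{i\ge1}\frac{(-z)^i}i\sum_\mu\tau_\mu^i\Bigr),\\
\Sym_k(\tau_\nu:\nu\ne\mu)&=\sum_{i=0}^k(-\tau_\mu)^i\,\Sym_{k-i}(\tau).
\end{align*}
They give, for $k\le d$,
\begin{equation}\label{herm}
\begin{split}
E_k&=\frac{\sigma^k}{k!}\bigl[\He_k(X)+O(n^{-1/3})\bigr],\\
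F_k&=\sqrt{\frac nC}\,\frac{\sigma^k}{k!}\bigl[Y\,\He_k(X)+O(n^{-1/3})\bigr].
\end{split}
\end{equation}

Put $\rho^2=2\theta L$ and expand $p_\rho=\sum_k\pi_k\He_k$. Then $\pi_d=1$ and $|\pi_k|\le L^{O(1)}$. Define the weights, downwards from $k=d$, by
\begin{equation}\label{opt}
\omega_k+(1-1/C)\,\omega_{k+1}=(-1)^d\,\frac{k!}{d!}\,\sigma^{d-k}\pi_k .
\end{equation}
The right side is $(-1)^d$ for $k=d$ and $o(1)$ for $k<d$. Hence $\omega_k=(-1)^k+o(1)$, and (\ref{sym}) and (\ref{herm}) give $U=1+o(1)$. They also give
\[
V=\frac{(-1)^d\sigma^d}{d!}\sqrt{\frac nC}\,\bigl[Y\,p_\rho(X)+o(1)\bigr]-(1-\bar s^2)\sum_k\omega_{k+1}F_k .
\]
The last term is $O(C^{-\theta_0+d/(2M)}L^{O(1)})=o(1)$. Moreover $\sigma^d\sqrt{n/C}\le2^{d/2}(a/L)^{M/2}$. On the disc $X^2+Y^2\le\rho^2$ we have $|Y\,p_\rho(X)|\le2^{-d}\rho^M$. So (\ref{const}) gives $|V|\le(a\theta/a_M)^{M/2}+o(1)$ there, and $U+V>0$.

It remains to bound the probability of leaving the disc. The projection $W$ of $(X,Y)$ on a unit vector is a normalized sum of $n$ independent, identically distributed centred variables. These have variance one and a uniformly bounded exponential moment. Thus $\ln\E e^{zW}=z^2/2+o(1)$ for $z=O(\sqrt L)$. For any fixed $\gamma>0$, the exterior of the disc is covered by a bounded number of half-planes at distance $(1-\gamma)\rho$ from the origin. Chernoff's bound now gives $\Pb(X^2+Y^2>\rho^2)\le C^{-\theta+o(1)}$.
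\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a) and (c)]
(a) Let $a=(1-\delta)(2M/d)\,a_M$, where we may assume $\delta<1$. Choose
\[
\frac d{2M}<\theta_0<\theta<\min\{1,a_M/a\}.
\]
If $m\ge1-2C^{-\theta_0}$, Chernoff's bound gives $\bar s\ge1-4C^{-\theta_0}$ except with probability $\exp(-C^{1-\theta_0}/3)$. For $n\ge C/L^2$, Lemma \ref{upper} then yields
\[
f(m)\ge1-C^{-\theta+o(1)}\ge1-2C^{-\theta_0}.
\]
For $n<C/L^2$, take the Hebb rule $w_0\equiv1/C$ with all other weights zero. Then $U=\bar s$ and $\Pb(|V|\ge1/2)\le2e^{-L^2/8}$, so the same bound holds. In both cases $f$ maps $[1-2C^{-\theta_0},1]$ into itself.

(c) The upper bound is Lemma \ref{upper} at $s=\one$. For the lower bound, pass to subsequences. Either $f(1)\to0$, and the error probability tends to $1/2$, or Lemma \ref{lower} applies. Both lemmas are used with constants arbitrarily close to $a$.
\end{proof}

For $M=2$ we have $p_\rho(x)=x$, and (\ref{opt}) is nested dilution with $\varepsilon=C/(C-1)$. This agrees with the optimal value $\varepsilon=1$ predicted in \cite{lat}.

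\section{CONCLUSIONS}\label{s5}

The divergent capacity of the diluted Truncated model is a power law with exponent $2-1/M$. The exponent stays below $2$ at every fixed order. For parallel dynamics started at a pattern, the threshold is sharp, and no wiring improves on uniform weights given by a Chebyshev polynomial.

The cancellation requires synapses of different orders to share their inputs, and it has a cost. At fourth order with $P\gg C$, retaining a pattern takes at least a constant times $P^2$ synapses per neuron. The network then forgets, in one step, every initial overlap with $1-m^2\gg\sqrt{C/P}$.

At large load the diluted and fully connected models are far apart. At fourth order, no diluted rule responds to a pattern once $P\gg C^{3/2}$. The fully connected network retains a pattern for all $P=o(N^3)$, because it can tune the cancellation collectively.

We have not treated orders $M$ that grow with $C$, and we have proved no upper bound on the fully connected capacity. The basins of attraction of the fully connected network at large load also remain to be determined.

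\end{document}
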